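# ON THE ACCUMULATION SETS OF THE LINEARIZED METHOD OF CENTERS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The convergence theorems obtained by means of point-to-set maps, from Zangwill (1969) onwards, share one conclusion: the accumulation points of the generated sequence lie in a given set $S$. When $S$ has more than one point, such a theorem does not tell which subsets of $S$ actually occur.

Yue (1982), continuing the work of Huard (1975) and Denel (1979), proved theorems of this kind for families of maps that increase with a tolerance $\rho$. His concrete application is Huard's linearized method of centers with partial linearization. For a concave program with a strictly feasible point, all accumulation points of this method are optimal.

Bolte and Pauwels (2016) obtained a stronger conclusion for several methods with strongly convex subproblems. For semi-algebraic data, under qualification and boundedness assumptions, the whole sequence converges, at least at a polynomial rate. One may ask whether Yue's result can be improved in the same way, at least for quadratic data.

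Bolte, Combettes and Pauwels (2022) gave the closest negative result. It concerns the Frank–Wolfe method, to which the linearized method of centers reduces when there are no functional constraints. They constructed planar convex problems, of any finite order of smoothness, on which the iterates diverge. The objective is interpolated from infinitely many polygons fitted to one trajectory, and with exact line search this trajectory has two or four accumulation points.

In this paper we determine the possible accumulation sets for concave quadratic data with a strictly feasible point. So that nothing depends on the breaking of ties, we consider sequences along which every linear subproblem has only one solution. We prove the following.

(i) The accumulation set is always compact and connected (Theorem 1). With at most three variables it is a single point (Theorem 2).

(ii) There is no other general restriction. For every $r$-dimensional polytope there is one program in $r+3$ variables, with a quadratic objective and a single quadratic constraint over a polytope, which has the given polytope as its solution set $S$ and has the following property. *Every* nonempty compact connected subset of $S$ is the accumulation set for a set of starting points dense in an open set $U$ (Theorem 4). The same program serves for partial and for full linearization. Thus four is the least number of variables for which divergence occurs.

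(iii) On this program, for a Baire-generic starting point in $U$, every solution is an accumulation point. For other starting points the sequence converges, but arbitrarily slowly, although the objective error has exact order $1/k$. If Yue's tolerances are positive, however small, every nonempty compact connected subset of $S$ can be reached from every starting point in $U$ (Corollaries 2–4).

The example is driven by the functional constraint. It makes the solution of the linear subproblem slide along an edge of the polytope, and this turns the zigzag studied by Canon and Cullum (1968) into an expanding map. Chaos in another optimization method, affine scaling, was studied by Bruin, Fokkink, Gu and Roos (2014). The form of (ii) is suggested by the theorem of Sigmund (1974) on limit sets of time averages, and the steering rule of §7 adapts the approachability argument of Blackwell (1956).

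## 2. Notations and Definitions.

We consider the problem

$$\max f(x)\quad\text{s.t.}\quad g_i(x)\ge 0,\ i=1,\dots,m,\qquad x\in B\subset R^n,$$

and use the following notations:

$A=\{x\mid g_i(x)\ge0,\ i=1,\dots,m\}$;

$S$, the set of optimal solutions, and $f^*$, the optimal value;

$f'(z,x)=f(x)+\nabla f(x)\cdot(z-x)$, and likewise $g_i'(z,x)$;

$I_\varepsilon(x)=\{i\le m\mid g_i(x)<\varepsilon\}$, where $0<\varepsilon\le\infty$ is fixed ($\varepsilon=\infty$ is full linearization);

$d'_\varepsilon(z,x)=\min\{f'(z,x)-f(x),\ g_i'(z,x),\ i\in I_\varepsilon(x)\}$;

$d(t,f(x))=\min\{f(t)-f(x),\ g_i(t),\ i=1,\dots,m\}$;

$F_\rho(x,z)$, the set of points of $[x,z]$ at which $d(\cdot,f(x))$ is within $\rho$ of its maximum on $[x,z]$.

**Definition.** *A continuum is a nonempty compact connected set. The accumulation set of a sequence is the set of all its accumulation points.*

## 3. Algorithms.

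**Algorithm C.** Let $x_0\in A\cap B$.

Step $k$: if $x_k\in S$, stop.

Phase 1: choose $z_k$ maximizing $d'_\varepsilon(\cdot,x_k)$ on $B$.

Phase 2: choose $x_{k+1}=x_k+\lambda_k(z_k-x_k)$ maximizing $d(\cdot,f(x_k))$ on $[x_k,z_k]$.

**Algorithm C$_\rho$.** Let positive numbers $\rho_k\downarrow0$ be given, and change Phase 2 as follows. If $x_k\in F_{\rho_k}(x_k,z_k)$, put $x_{k+1}=x_k$. Otherwise choose any $x_{k+1}\in F_{\rho_k}(x_k,z_k)$.

Algorithm C is the linearized method of centers. Algorithm C$_\rho$ is Algorithm A2 of Yue (1982) for the maps defined in §9 of that paper.

**Definition.** *A sequence generated by Algorithm* C *is regular if it is infinite and, for every $k$, the point $z_k$ is the only maximizer in Phase 1.*

## 4. Assumptions and a Fundamental Theorem.

Our assumptions are:

Q1: $f,g_1,\dots,g_m$ are concave polynomials of degree at most two, and $B$ is a polytope.

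Q2: There is $\hat x\in B$ with $g_i(\hat x)>0$, $i=1,\dots,m$.

In §§4–5, $\{x_k\}$ is a regular sequence, and $c,C$ denote positive constants independent of $k$. Put

$$h_k=f^*-f(x_k),\qquad \theta_k=d'_\varepsilon(z_k,x_k).$$

Place the origin in the relative interior of $S$. Let $L$ be the linear span of $S$, and let $\pi$ be the orthogonal projection onto $L^\perp$. The $x_k$ are feasible, and their accumulation points lie in $S$ (Yue (1982), §9). Hence $h_k\downarrow0$ and $\pi x_k\to0$.

Write $B=\{x\mid g_i(x)\ge0,\ m<i\le m'\}$ with nonconstant affine $g_i$. Then $z_k$ is the only solution $z$ of

$$\nabla f(x_k)\cdot(z-x_k)\ge\theta_k,\qquad g_i'(z,x_k)\ge\theta_k\ \ (i\in I_\varepsilon(x_k)),\qquad g_i(z)\ge0\ \ (i>m).\tag{1}$$

Call a function *invariant* if translations by $L$ leave it unchanged. A concave quadratic that is constant on $S$ is invariant. Indeed, its linear and quadratic parts vanish on $L$, so its semidefinite Hessian annihilates $L$. Thus $f$ is invariant. So is every $g_i$ vanishing at a relative interior point of $S$, since by concavity it vanishes on all of $S$. Put $J=\{i\le m'\mid g_i(0)=0\}$.

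**Lemma 1.** *Under* Q1 *and* Q2:

(a) *$\theta_k\to0$, $\theta_k\ge ch_k$, and $h_k-h_{k+1}\ge\lambda_k\theta_k/2$ for large $k$;*

(b) *there is $\kappa\in(0,1]$ such that $|\pi x_k|\le Ch_k^\kappa$ and $\sum\lambda_k(\theta_k+h_k^\kappa)<\infty$;*

(c) *if $L\ne\{0\}$, then $|\pi z_k|\ge c$ for large $k$.*

*Proof* (a) By concavity, $\theta_k\ge d(t,f(x_k))$ for all $t\in B$. Take $t=c_0h_k\hat x$ with $c_0>0$ small. Then $f(t)-f(x_k)\ge h_k/2$ and $g_i(t)\ge c_0h_kg_i(\hat x)$, so $\theta_k\ge ch_k$.

Along $t=x_k+\lambda(z_k-x_k)$, the function $d(t,f(x_k))$ is a minimum of concave quadratics $\psi(\lambda)$ with $\psi(0)\ge0$. Those coming from $f$ and from $I_\varepsilon(x_k)$ satisfy

$$\psi(0)+\psi'(0)\ge\theta_k,\tag{2}$$

and the others satisfy $\psi(0)\ge\varepsilon$. Hence $h_k-h_{k+1}\ge\min\{\lambda\theta_k-C\lambda^2,\ \varepsilon-C\lambda\}$ for every $\lambda\in[0,1]$. This forces $\theta_k\to0$.

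Suppose $\lambda_k>0$. One of the $\psi$ attaining the minimum at $\lambda_k$ has $\psi'(\lambda_k)\ge0$, since otherwise a smaller step would be better. For this $\psi$ and large $k$ we have $\psi(0)\le\psi(\lambda_k)\le h_k-h_{k+1}<\varepsilon$, so (2) holds. Therefore

$$h_k-h_{k+1}\ge\psi(\lambda_k)=\psi(0)+\tfrac12\lambda_k\big(\psi'(0)+\psi'(\lambda_k)\big)\ge\tfrac12\lambda_k\theta_k .$$

(b) The functions $|\pi x|$ and $f^*-f(x)$ are continuous and semi-algebraic on the compact semi-algebraic set $A\cap B$, and the first vanishes wherever the second does. Łojasiewicz's inequality (Bochnak, Coste and Roy (1998), Cor. 2.6.7) gives $|\pi x|\le C(f^*-f(x))^\kappa$ on $A\cap B$. By (a), $\sum\lambda_k\theta_k<\infty$, and for large $k$

$$\lambda_kh_k^\kappa\le C(h_k-h_{k+1})h_k^{\kappa-1}\le (C/\kappa)(h_k^\kappa-h_{k+1}^\kappa).$$

(c) Suppose $\pi z_k\to0$ along a subsequence. Take a large $k$ in it, and let $z=s+\pi z_k$ with $s\in L$ small. Since $z-z_k\in L$, the inequalities of (1) belonging to $f$ and to $J$ hold at $z$. For $i\notin J$ we have $g_i'(z,x_k)\ge g_i(z)\ge g_i(0)/2>\theta_k$. So all these points $z$ solve (1), contrary to regularity. ∎

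**Theorem 1.** *Under* Q1 *and* Q2, *every regular sequence satisfies $x_{k+1}-x_k\to0$, and its accumulation set is a continuum contained in $S$.*

*Proof* If $L=\{0\}$, the sequence converges. Otherwise $\lambda_k(\pi z_k-\pi x_k)=\pi x_{k+1}-\pi x_k\to0$, so $\lambda_k\to0$ by Lemma 1(c). A bounded sequence whose steps tend to zero has a connected accumulation set (Ostrowski (1966)). ∎

## 5. Convergence Property in Dimension at Most Three.

**Theorem 2.** *Under* Q1 *and* Q2, *if $n\le3$, then every regular sequence converges.*

*Proof* We may assume $L\neq\{0\}$. Let $T\subset L^\perp$ be the span of the vectors $\nabla f(0)$ and $\nabla g_i(0)$, $i\in J$, and let $v$ be one of these vectors. For large $k$, every $i\in J$ with $i\le m$ belongs to $I_\varepsilon(x_k)$. So (1) and invariance give $v\cdot z_k\ge-C|\pi x_k|$. Also

$$\lambda_k\,v\cdot z_k=v\cdot(x_{k+1}-x_k)+\lambda_k\,v\cdot\pi x_k .$$

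By Lemma 1(b), the series $\sum\lambda_kv\cdot z_k$ converges and its negative terms are summable. Hence

$$\sum\lambda_k|v\cdot z_k|<\infty,\qquad\forall v\in T.\tag{3}$$

There are three possibilities.

(i) $T=L^\perp$. By (3) and Lemma 1(c), $\sum\lambda_k<\infty$, so the sequence converges.

(ii) $T=\{0\}$. Then $J=\emptyset$ by Q2, so the origin is interior to $A\cap B$. Consequently $f^*-f(x)$ is a positive definite quadratic form in $\pi x$. Testing Phase 1 with $z=-c_0\pi x_k/|\pi x_k|$, for a small fixed $c_0>0$, gives $\theta_k\ge c\sqrt{h_k}$. By Lemma 1(a), $\lambda_k\le C(\sqrt{h_k}-\sqrt{h_{k+1}})$ for large $k$. Again $\sum\lambda_k<\infty$.

(iii) $n=3$ and $\dim L=\dim T=1$. Take orthogonal coordinates $(t,u,y)$ in which $T$ is the $t$-axis and $L$ is the $y$-axis. Write

$$x_k=(t_k,u_k,y_k),\qquad z_k=(\bar t_k,\bar u_k,\bar y_k),\qquad e_k=h_k^\kappa+\theta_k+|\bar t_k|.$$

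Then $\sum\lambda_ke_k<\infty$, and both $\pi x_k$ and $\pi x_{k+1}$ are $O(e_k)$.

Assume that the sequence diverges. By Theorem 1 its accumulation set is a nondegenerate interval of the $y$-axis. Each non-invariant $g_i$ restricts to a nonconstant polynomial on this axis. So the interior of the interval contains a nondegenerate compact interval $Y$ on which every non-invariant $g_i$ satisfies

$$g_i>0,\qquad g_i\ne\varepsilon,\qquad \partial_yg_i\ne0 .$$

For large $k$ with $y_k\in Y$, the non-invariant $g_i$ occurring in (1) therefore form a fixed family. For $z=(\bar t_k,\bar u_k,\bar y)$, each of their inequalities is an upper or a lower bound on $\bar y$. This bound equals $\psi_i(\bar u_k,y_k)+O(e_k)$, where

$$\psi_i(u,y)=y-\frac{g_i(0,0,y)+u\,\partial_ug_i(0,0,y)}{\partial_yg_i(0,0,y)} .$$

Both kinds of bound occur, because $B$ is bounded. Let $\psi^+$ be the minimum of the $\psi_i$ giving upper bounds, and $\psi^-$ the maximum of the others. The invariant inequalities do not restrict $\bar y$. By regularity, the least upper bound and the greatest lower bound are thus both equal to $\bar y_k$. Hence

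$$\psi^\pm(\bar u_k,y_k)=\bar y_k+O(e_k).\tag{4}$$

Choose $D>\max_B|u|$ and put $W=\min\{\psi^+-\psi^-,\ D-|u|\}$. This function is Lipschitz on bounded sets and concave in $u$, and $W(0,y)\ge c$ on $Y$. So $W(\cdot,y)$ has exactly one positive zero $u_+(y)$ and one negative zero $u_-(y)$, both in $[-D,D]$. Concavity gives

$$|W(u,y)|\ge (c/D)\,|u-u_\pm(y)|\qquad\text{for }\pm u\ge0 .$$

It follows that $u_\pm$ are Lipschitz on $Y$. By (4), $W(\bar u_k,y_k)=O(e_k)$, so $\bar u_k=u_\pm(y_k)+O(e_k)$ for one of the two signs.

Define Lipschitz functions $Z,V$ on $Y$ by the two equations

$$Z(y)+V(y)u_\pm(y)=\psi^+(u_\pm(y),y).$$

Then $\bar y_k=Z(y_k)+V(y_k)\bar u_k+O(e_k)$. Put $\eta_k=y_k-V(y_k)u_k$. Since $\lambda_k\bar u_k=u_{k+1}-u_k+\lambda_ku_k$, we obtain

$$\eta_{k+1}-\eta_k=\lambda_k\big(Z(y_k)-y_k\big)+O(\lambda_ke_k)\qquad\text{whenever }y_k,y_{k+1}\in Y.\tag{5}$$

Shrink $Y$ so that $Z(y)-y$ does not change sign on it, and suppose first that $Z(y)\ge y$. Since the steps tend to zero, there are arbitrarily late strings $y_k,\dots,y_l$ in $Y$ that begin within $o(1)$ of its upper end and finish within $o(1)$ of its lower end. Along them $\eta_l-\eta_k$ tends to minus the length of $Y$. But (5) gives $\eta_l-\eta_k\ge-C\sum_{i\ge k}\lambda_ie_i\to0$, a contradiction. If $Z(y)\le y$, we use upward crossings instead. ∎

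## 6. A Universal Example.

Let $\Sigma\subset R^r$, $r\ge1$, be a polytope with nonempty interior and vertices $s_1,\dots,s_N$. Extend the numbering by $s_{j+N}=s_j$. Fix an integer $M\ge100N$, and then a number $\delta>0$ sufficiently small in terms of $M$. In this section the constants in $O(\cdot)$ depend only on $M$.

**Example** The variables are $x=(p,u,w,y)\in R^3\times R^r$, and the problem is

$$\max\ f(x)=-p-\tfrac12(u^2+\delta w^2)\quad\text{s.t.}\quad g(x)=p-\frac{w^2}{M}\ge0,\quad x\in B.\tag{P}$$

Here $B$ is the convex hull of

- the segment $E$ of points $e(\tau)=(0,\ 1-4\delta\tau,\ -\tau,\ 0)$, $0\le\tau\le3M$;
- the points $v_j=(0,\ -1+\delta(j-1)^2,\ j,\ \sigma_js_j)$, $j=1,\dots,3M$, where $\sigma_j=2-\delta(j-1)^2+4\delta j$;
- the set $H=\{1\}\times[-4,4]^2\times\Sigma$.

Assumptions Q1 and Q2 hold. Put $\ell(x)=u-4\delta w$. Then $1-\ell$ vanishes on $E$ and equals $\sigma_j$ at $v_j$.

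We claim that $f^*=0$ and $S=\{0\}\times\Sigma$. On $B$ we have $f\le0$, with equality exactly when $p=u=w=0$. Such a point is feasible and is a convex combination $\mu_0e(\tau)+\sum\mu_jv_j$. Evaluating $1-\ell$ gives $\sum\mu_j\sigma_j=1$, so $y\in\Sigma$. Conversely, for $j\le N$,

$$(0,0,0,s_j)=\sigma_j^{-1}v_j+(1-\sigma_j^{-1})\,e\big(j/(\sigma_j-1)\big)\in B.$$

From now on we identify $S$ with $\Sigma$.

For $p>0$ put $a=u/p$ and $b=w/p$, and define

$$X=\{x\in B\mid 0<p<\min\{\delta,\varepsilon\},\ \ |a+1|\le\sqrt\delta,\ \ \tfrac12\le b\le\tfrac72\}.$$

Let $U$ be the set of points of $R^{r+3}$ that satisfy these inequalities strictly and have $y$ in the interior of $\Sigma$. It is open and nonempty. It lies in $X$, because $x=p(1,a,b,y)+(1-p)(0,0,0,y)$.

We first compute one step. Let $x\in B$ have $0<p<\min\{\delta,\varepsilon\}$ and $a,b=O(1)$. Then $0<g(x)<\varepsilon$. For $z=(\bar p,\bar u,\bar w,\bar y)$ we therefore have $d'_\varepsilon(z,x)=p\min\{\varphi_0(z),\varphi_1(z)\}$, where

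$$\varphi_0(z)=1+p(a^2+\delta b^2)-\frac{\bar p}{p}-a\bar u-\delta b\bar w,\qquad \varphi_1(z)=\frac{\bar p}{p}-\frac{2b\bar w}{M}+\frac{pb^2}{M}.$$

Suppose that $z\in B$ has $\bar p=0$, $\bar u=\pm1+O(\delta)$ and $\frac32\le\varphi_0(z)\le\frac52$. Then $f$ is strictly concave on $[x,z]$. Its maximum is attained at $x^+=x+\lambda(z-x)$, where

$$\lambda=\frac{\alpha p}{1+\alpha p},\qquad \alpha=\frac{\varphi_0(z)}{\bar u^2+\delta\bar w^2-p(1+a\bar u+\delta b\bar w)}\in[1,3].\tag{6}$$

This point satisfies

$$\frac1{p^+}=\frac1p+\alpha,\qquad \frac{(u^+,w^+,y^+)}{p^+}=\frac{(u,w,y)}{p}+\alpha(\bar u,\bar w,\bar y).\tag{7}$$

We have $f(x^+)-f(x)\le\lambda p\varphi_0(z)=O(p^2)$, while $g(x^+)\ge p/2$. So $x^+$ is also the only maximizer in Phase 2.

**Lemma 2.** *Let $x\in X$.*

(a) *Both phases at $x$ have unique solutions. The solution of Phase 1 lies on $E$, and the next iterate $x_1$ satisfies*

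$$a_1=1+O(\delta),\qquad \chi(x):=1-\frac{b_1}{2a_1}=1-\frac b2+\frac{(1-a)^2M}{4b}+O(\delta).\tag{8}$$

(b) *Let $j$ be an integer nearest to $\chi(x)$. Then $M/4\le j\le3M$, and $v_j$ solves Phase 1 at $x_1$. It is the only solution unless $\chi(x)\in\mathbb Z+\frac12$. The step towards $v_j$ leads to a unique point $x_2$, and its parameter $\alpha_1$ in (6) satisfies*

$$\alpha_1=2+O(\delta),\qquad a_2=-1+O(\delta),\qquad b_2=2+2(j-\chi(x))+O(\delta).\tag{9}$$

*In particular $x_2\in X$, with all the inequalities defining $X$ strict.*

*Proof* (a) On $X$ we have $4a+b<0$. So $\mu=-\delta M(4a+b)/(2b)$ lies in $(0,\frac12)$, and

$$\varphi_0(z)+\mu\varphi_1(z)=\text{const}-(1-\mu)\bar p/p+|a|\,\ell(z).$$

We have $\ell=1$ on $E$, $\ell(v_j)<0$, and $\bar p/p>1/\delta$ on $H$. Hence the maximizers of this function on $B$ are exactly the points of $E$. Now

$$\min\{\varphi_0,\varphi_1\}\le\frac{\varphi_0+\mu\varphi_1}{1+\mu},$$

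with equality exactly when $\varphi_0=\varphi_1$. On $E$ the equation $\varphi_0=\varphi_1$ has the single solution $e(\tau)$, where

$$\tau=\frac{1-a+p(a^2+\delta b^2-b^2/M)}{2b/M-\delta(4a+b)}=\frac{(1-a)M}{2b}+O(\delta)\in(0,3M).$$

This point is therefore the only solution of Phase 1. There $\varphi_0=1-a+O(\delta)$, so (6) applies and gives $\alpha_0=1-a+O(\delta)$. By (7), $a_1=a+\alpha_0(1-4\delta\tau)$ and $b_1=b-\alpha_0\tau$, which is (8).

(b) By (8), $M/4+1\le\chi\le3M-1$. Hence $M/4\le j\le 3M$ and $-b_1\ge M/3$. Now form $\varphi_0,\varphi_1$ at $x_1$. Then $\varphi_0=O(\delta)$ on $E$ and $\varphi_0<0$ on $H$, while

$$\varphi_0(v_i)=\text{const}-\delta a_1(i-\chi)^2=2+O(\delta),\qquad i=1,\dots,3M,$$

with a constant independent of $i$. So $v_j$ maximizes $\varphi_0$ on $B$, uniquely if $\chi\notin\mathbb Z+\frac12$. Since $\varphi_1(v_j)\ge-2b_1j/M\ge M/6>\varphi_0(v_j)$, the same is true for $\min\{\varphi_0,\varphi_1\}$. Finally (6) and (7) give (9). ∎

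When $\chi(x)\notin\mathbb Z+\frac12$, we write $\Phi(x)=x_2$ and call $j$ the *digit* of $x$. The map $\Phi$ is continuous on a relatively open subset of $X$. If all the iterates $\Phi^\nu(x_0)$ are defined, then Algorithm C generates from $x_0$ exactly one sequence, this sequence is regular, and $x_{2\nu}=\Phi^\nu(x_0)$. By (6) and (7), it satisfies

$$\frac1{p_0}+k\le\frac1{p_k}\le\frac1{p_0}+3k,\qquad p_k\le f^*-f(x_k)\le2p_k,\qquad u_k,\,w_k,\,\lambda_k=O(p_k).\tag{10}$$

**Definition.** *An admissible arc is a $C^1$ curve in $X$, parametrized by $b$ over a nondegenerate compact interval, with $|dp/db|\le\delta$ and $|da/db|\le1/10$. Its width is the length of this interval.*

Put $q=\lfloor M/(40N)\rfloor\ge2$.

**Lemma 3.** *Let $\Gamma$ be an admissible arc.*

(a) *If $\Phi$ is defined on all of $\Gamma$, then $\Phi(\Gamma)$ is admissible and $M/10\le db_2/db\le10M$.*

(b) *If $\Gamma$ has width at least 1 and $s$ is a vertex of $\Sigma$, then $\Gamma$ contains $q$ subarcs, at least $1/(15M)$ apart in $b$, with the following property. On each of them $\Phi$ is defined, the digit is a constant $j$ with $s_j=s$, and the image has width at least 1.*

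(c) *For some $\nu$, the map $\Phi^\nu$ is defined on a subarc of $\Gamma$ and carries it onto an admissible arc of width at least 1.*

*Proof* For fixed $j$, the quantities in (8) and (9) are rational functions of $(\delta,p,a,b)$. They have no poles near the compact set $\delta=p=0$, $|a+1|\le\frac12$, $\frac12\le b\le\frac72$, and the remainders written $O(\delta)$ vanish identically on this set. Since $p<\delta$, the partial derivatives of these remainders are $O(\delta)$ in $a$ and $b$, and $O(1)$ in $p$. Hence their derivatives along $\Gamma$ are $O(\delta)$. In particular

$$-\frac{d\chi}{db}=\frac12+\frac M{b^2}+\frac Mb\frac{da}{db}+O(\sqrt\delta)\in\Big[\frac M{19},\ \frac{9M}2\Big].\tag{11}$$

Here we used $0.053\le b^{-2}\pm(10b)^{-1}\le4.2$ on $[\frac12,\frac72]$.

(a) The digit is constant on $\Gamma$, so (9) and (11) give the bounds on $db_2/db$. Also $da_2/db=O(\delta)$. From $1/p_2=1/p+\alpha_0+\alpha_1$ we get $|dp_2/db|\le\delta+O(\delta^2)$. Dividing by $db_2/db$ shows that $\Phi(\Gamma)$ is admissible.

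(b) By (11), $\chi(\Gamma)$ contains $[j-\frac13,j+\frac13]$ for at least $M/40$ consecutive integers $j$. At least $q$ of them have $s_j=s$. The corresponding subarcs are at least $1/(15M)$ apart by (11). Their images have width $\frac43+O(\delta)$ by (9).

(c) If $\chi(\Gamma)$ contains an interval $[j-\frac13,j+\frac13]$, we may take $\nu=1$. Otherwise $\chi$ takes a value in $\mathbb Z+\frac12$ at no more than one point of $\Gamma$. Then $\Phi$ is defined on one of the two outer thirds of $\Gamma$, and by (a) the image of that third is at least twice as wide as $\Gamma$. We repeat the argument with this image. No width exceeds 3, so the first case eventually occurs. ∎

## 7. Steering the Iterates.

The digits can now be prescribed so that the iterates follow averages of any given sequence of solutions.

**Theorem 3.** *In problem* (P), *let $\Gamma$ be an admissible arc and let $c_0,c_1,\dots$ be any points of $\Sigma$. There are a constant $C$ and a subset of $\Gamma$ of Hausdorff dimension at least $\log q/\log(10M)$ with the following property. For each $x_0$ in this subset, all $\Phi^\nu(x_0)$ are defined, and there are weights $\beta_i\in[3,5]$ such that*

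$$\Big|\,y_{2\nu}-\frac{\sum_{i<\nu}\beta_ic_i}{\sum_{i<\nu}\beta_i}\,\Big|\le\frac C{\sqrt\nu},\qquad\forall\nu\ge1.\tag{12}$$

*Proof* For a point $x$ with digit $j$, put $\beta(x)=\alpha_1\sigma_j=4+O(\delta)$. Along an admissible arc with constant digit, $|d\beta/db|\le1$.

By (7), a step towards a point of $E$ changes neither $(1-\ell(x))/p$ nor $y/p$. The following step towards $v_j$ increases these quantities by $\beta$ and $\beta s_j$ respectively. Let $j_i$ be the digit of $\Phi^i(x_0)$, and put $\beta_i=\beta(\Phi^i(x_0))$. Then

$$\frac{y_{2\nu}}{1-\ell(x_{2\nu})}=\frac{y_0/p_0+\sum_{i<\nu}\beta_is_{j_i}}{(1-\ell(x_0))/p_0+\sum_{i<\nu}\beta_i}.$$

By (10), $y_{2\nu}$ is therefore within $C/\nu$ of $\sum_{i<\nu}\beta_is_{j_i}/\sum_{i<\nu}\beta_i$. So it suffices to make

$$D_\nu(x_0)=\sum_{i<\nu}\beta_i\,(s_{j_i}-c_i)$$

of order at most $\sqrt\nu$.

We construct nested subarcs $\Gamma_\nu$ of $\Gamma$, for $\nu\ge\nu_0$, such that $\Phi^\nu$ carries $\Gamma_\nu$ onto an admissible arc of width at least 1. The first is given by Lemma 3(c).

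Suppose $\Gamma_\nu$ has been found, and let $\Delta$ be the diameter of $\Sigma$. The digits $j_0,\dots,j_{\nu-1}$ are constant on $\Gamma_\nu$. By Lemma 3(a), $\Phi^i(\Gamma_\nu)$ has width at most $3\cdot10^{i-\nu}$ for $i<\nu$. Hence

$$|D_\nu(x)-D_\nu(x^*)|\le\Delta,\qquad\forall x,x^*\in\Gamma_\nu .$$

Fix $x^*\in\Gamma_\nu$. Since $c_\nu\in\Sigma$, some vertex $s$ satisfies $D_\nu(x^*)\cdot(s-c_\nu)\le0$. Apply Lemma 3(b) to $\Phi^\nu(\Gamma_\nu)$ and $s$, and let $\Gamma_{\nu+1}$ be the preimage in $\Gamma_\nu$ of any one of the $q$ subarcs. For $x\in\Gamma_{\nu+1}$,

$$|D_{\nu+1}(x)|^2=|D_\nu(x)|^2+2\beta_\nu D_\nu(x)\cdot(s-c_\nu)+\beta_\nu^2|s-c_\nu|^2\le|D_\nu(x)|^2+35\Delta^2 .$$

The common point of the compact arcs $\Gamma_\nu$ thus satisfies $|D_\nu|\le C\sqrt\nu$, and (12) follows.

Finally, keep all $q$ choices at every stage. This gives a Cantor set, all of whose points satisfy (12). By Lemma 3(a) and (b), its $q^l$ arcs of generation $l$ are at least $c(10M)^{-l}$ apart, for a constant $c>0$. Give each of them mass $q^{-l}$. A set of diameter less than $c(10M)^{-l}$ then has mass at most $q^{-l}$. The mass distribution principle (Falconer (1990), Ch. 4) gives the bound on the dimension. ∎

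## 8. Applications of Theorem 3.

Throughout this section the problem is (P), and $\varepsilon\in(0,\infty]$ is arbitrary. The problem does not depend on $\varepsilon$, and $U$ depends on it only through the condition $p<\varepsilon$.

**Theorem 4.** *Let $K\subset S$ be a continuum. Every admissible arc, and in particular every nondegenerate compact segment in $U$ parallel to the $w$-axis, contains starting points from which Algorithm* C *generates a unique sequence, which is regular and has accumulation set exactly $K$. These starting points are thus dense in $U$. On each such arc they form a set of Hausdorff dimension at least $\log q/\log(10M)$, a number that tends to 1 as $M\to\infty$.*

*Proof* Let $\xi_1,\xi_2,\dots\in\Sigma$. Take integers $0=n_0<n_1<\cdots$ with $n_l\ge l^2n_{l-1}$ and $n_l\ge l^4$. Apply Theorem 3 with $c_i=\xi_l$ for $n_{l-1}\le i<n_l$. If $\nu\ge n_l$, the indices $i<n_{l-1}$ carry at most the fraction $5/(3l^2)$ of the weight in (12). Hence

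$$|y_{2n_l}-\xi_l|\le\frac C{l^2},\qquad \operatorname{dist}\big(y_{2\nu},[\xi_l,\xi_{l+1}]\big)\le\frac C{l^2}\quad(n_l\le\nu\le n_{l+1}).\tag{13}$$

Since $K$ is a continuum, any two of its points are joined by finite chains in $K$ with arbitrarily short links. We concatenate such chains, with shorter and shorter links, through finer and finer finite nets of $K$. This gives points $\xi_l\in K$ with $\xi_{l+1}-\xi_l\to0$ and with accumulation set $K$. By (13), $\{y_{2\nu}\}$ has accumulation set $K$. By (10), so has $\{x_k\}$. ∎

**Corollary 1.** *For problem* (P), *a set is the accumulation set of a regular sequence if and only if it is a continuum contained in $S$. Among problems satisfying* Q1 *and* Q2, *the least number of variables for which a regular sequence can diverge is four.*

*Proof* The first assertion combines Theorems 1 and 4. The second follows from Theorem 2 and the case $\Sigma=[0,1]$ of Theorem 4. ∎

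**Corollary 2.** *For all $x_0$ in a dense $G_\delta$ subset of $U$, the sequence is regular and every optimal solution is an accumulation point of it.*

*Proof* For $s\in S$ and $l\ge1$, let $G(s,l)$ be the set of $x_0\in U$ such that, for some $\nu\ge l$, the point $\Phi^\nu(x_0)$ is defined and $|\Phi^\nu(x_0)-s|<1/l$. This set is open. It is dense, because it contains the points of $U$ constructed in Theorem 4 for $K=S$. Intersect these sets over all $l$ and over a countable dense set of $s$, and apply Baire's theorem. ∎

**Corollary 3.** *Let $s\in S$, and let $\gamma_k>0$ tend to zero. For a dense set of $x_0\in U$, the sequence is regular and converges to $s$, the error $f^*-f(x_k)$ lies between two positive multiples of $1/k$, and*

$$\limsup_{k\to\infty}\ |x_k-s|/\gamma_k=\infty .$$

*Proof* Take $s'\in S$ with $s'\ne s$, and put $\xi_l=s+(s'-s)/l$. Choose the $n_l$ so large that, in addition, $\gamma_{2n_l}\le l^{-2}$. By (13) and (10), $x_k\to s$ and $|x_{2n_l}-s|\ge|s'-s|/l-C/l^2$. The assertion on $f$ is contained in (10). ∎

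**Corollary 4.** *Let $\rho_k\downarrow0$ be any positive tolerances. For every $x_0\in U$ and every continuum $K\subset S$, Algorithm* C$_\rho$ *can generate from $x_0$ a sequence with accumulation set $K$. Apart from the steps with $x_{k+1}=x_k$, at most one of its line searches is inexact.*

*Proof* At each point considered, the maximum in Phase 2 is positive, whereas $d(x_k,f(x_k))=0$. If we keep the same $z_k$, the algorithm therefore moves after finitely many steps, and it may move to the exact maximizer.

Make the first move exactly. Make the second towards $v_j$ as in Lemma 2(b), taking either $j$ in case of a tie. Since the tolerance is positive, all points of the segment near the exact maximizer are allowed. By Lemma 2(b) they lie in $X$. By (7), along this segment

$$|da/db|\le1/j\le1/10,\qquad |dp/db|=p^2/j\le\delta .$$

So the allowed points contain an admissible arc. Move to a point of this arc supplied by Theorem 4, and make all later moves exactly. ∎

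**Remark.** The sets of starting points above are large in the sense of density, category or dimension. We do not claim that Algorithm C diverges on (P) from a set of positive Lebesgue measure.

## Abstract

We study the linearized method of centers on strictly feasible programs with concave quadratic data over a polytope, along sequences whose linear subproblems have unique solutions. The accumulation set is always a continuum of optimal solutions, and it is a single point when there are at most three variables. Conversely, every $r$-dimensional polytope is the solution set of one such program, in $r+3$ variables and with one quadratic constraint, on which every continuum of solutions occurs as an accumulation set. Each continuum occurs for starting points dense in an open set, and a Baire-generic starting point in that set yields the whole solution set.
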